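# Federated Few-Shot Learning of Linear Representations with Any Number of Causal Byzantine Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated learning of an $r$-dimensional linear representation of $n$-dimensional Gaussian features. Each of $L$ nodes has data for $q$ incoherent regression tasks that span the representation. The guarantee of Singh and Vaswani (2024a) needs 60% of the nodes to be honest. When a constant fraction are Byzantine, it also needs order $(n+q)r^2$ samples at every node.

We give a polynomial-time algorithm that needs only a fixed, unknown set of $h\ge1$ honest nodes, however large $L$ is. The attackers are causal: they may know everything except the samples that honest nodes have not yet used. For shared noiseless tasks, every honest node learns the representation from order $r(n/h+\sqrt{nq}+q)$ samples, up to logarithmic factors, using logarithmically many $n\times r$ messages. For $h\le\sqrt{n/q}$ this is optimal up to those factors, even if the honest nodes are known. The guarantee extends to noisy labels and node-specific tasks. We also show that causality cannot be dropped, and give low-degree evidence, at rank one and $L\ge h^2$, that efficient algorithms need the $\sqrt{nq}$ term.

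## 1. Introduction

When the coefficient vectors of several regression tasks lie in a common $r$-dimensional subspace, knowing the subspace lets one learn a new task from about $r$ samples (Du et al., 2020). Alternating gradient descent and minimization, or AltGDmin, learns this subspace using short messages (Nayer & Vaswani, 2023; Collins et al., 2021).

Singh and Vaswani (2024a) made AltGDmin Byzantine resilient. They divide the $L$ nodes into $\tilde L$ mini-batches and take geometric medians across them. Their main result, Theorem 3.4, tolerates fewer than $0.4\tilde L$ Byzantine nodes. It gives $\epsilon$-accurate recovery from $\tilde m$ noiseless samples per task and node if
$$
\tilde m q\ \gtrsim\ \kappa^4\mu^2r^2(n+q)\,\frac{\tilde L}{L}\log\frac1\epsilon ,\qquad \tilde m\gtrsim\kappa^2\log(nq)\log\frac1\epsilon. \tag{1}
$$
Here $\kappa$ is a condition number and $\mu$ an incoherence parameter.

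A median needs an honest majority, and it needs most of its inputs to be accurate individually. So when a constant fraction of the nodes attack, (1) asks each node for enough data to learn alone. We show that the honest nodes can benefit from one another even when they are a vanishing fraction of the network.

### 1.1. Contributions

Our main result is Theorem 3.2. Under the assumptions of Sec. 1.3, it improves on (1) in four ways.

1. **Any number of attackers.** The number of Byzantine nodes enters the sample complexity only through $\log L$.
2. **Fewer samples.** The factor $r^2(n+q)$ becomes $r(n/h+\sqrt{nq}+q)$. A mini-batch version also improves the first bound of (1) when attackers are few (Corollary 3.4).
3. **Fewer iterations.** Their number is $O(\log(\kappa/\epsilon))$ instead of $O(\kappa^2\log(1/\epsilon))$. In each one, a node sends and receives $O(nr)$ numbers.
4. **A wider model.** Labels may be noisy and nodes may have different tasks. Differences between tasks cost a factor of at most $\kappa^4$ in samples and cause no error floor.

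The main tool is an aggregation rule that we call *Subspace Hull*. All nodes first commit to a proposal. Each node then sends two checks computed from fresh data. For each node, the center finds the combination of proposals that best fits that node's checks. It never tries to identify the honest nodes. Sec. 4 gives the lower bounds.

### 1.2. Related Work

The closest works are Singh and Vaswani (2024a) and its long version (2024b). Singh, Abbasi, and Vaswani (2025) extend their approach to vertical federation. Toso et al. (2026) treat nonlinear representations with client-specific heads, assuming a good initialization and a small Byzantine fraction. Tian, Gu, and Feng (2023) and Tian, Li, and Avella Medina (2026) study multi-task learning with a fraction of contaminated tasks. Without attacks, rates linear in $r$ are known (Niu et al., 2024; Ding, Du, & Fang, 2026).

Dishonest majorities have been studied for other problems. List-decodable learning (Charikar, Steinhardt, & Valiant, 2017), including regression from batches (Das et al., 2023), has bounds polynomial in the inverse honest fraction. Qiao (2018) gives every honest user its own classifier in the presence of adversarial users, by an inefficient algorithm. We know of no earlier guarantee for the present problem that gains from collaboration while depending only logarithmically on the honest fraction.

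Several of our ingredients are borrowed. Fitting a convex combination of candidates on fresh data is classical convex aggregation (Juditsky & Nemirovski, 2000). Validation data are used to screen or weight federated updates by Xie, Koyejo, and Gupta (2019) and Tupitsa et al. (2024). Blanchard, Fermanian, and Marienwald (2024) combine mean estimates by exploiting, as we do, the $\sqrt n$ gap between testing and estimation. Cross-products of independent sample splits appear in Niu et al. (2024), and our power method argument follows Halko, Martinsson, and Tropp (2011). What we add is aggregation with matrix weights in operator norm. It halves the error at every honest node, although the nodes share neither an iterate nor a basis.

### 1.3. Problem Set up

**Data.** A fixed, unknown set $\mathcal J\subseteq[L]$ of at least $h$ nodes is good (honest). Good node $\ell$ has a rank-$r$ matrix $\Theta^*_\ell=U^*B^*_\ell\in\mathbb R^{n\times q}$, where $U^*\in\mathbb R^{n\times r}$ has orthonormal columns. For each column $\theta^*_{\ell k}$, it has $\tilde m$ samples
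$$
y=x^\top\theta^*_{\ell k}+v,\qquad x\sim\mathcal N(0,I_n),\quad v\sim\mathcal N(0,\sigma_v^2).
$$
All features and noises are independent. For all $i,\ell\in\mathcal J$, we assume the following.

- The nonzero singular values of $\Theta^*_\ell$ lie in $[\sigma_{\min},\sigma_{\max}]$. Put $\kappa=\sigma_{\max}/\sigma_{\min}$.
- Its right singular vectors $V^*_\ell\in\mathbb R^{q\times r}$ satisfy $\max_k\|V_\ell^{*\top}e_k\|^2\le\nu:=\mu_0^2r/q$.
- The matrix $M_{\ell i}:=(\Theta^*_\ell)^\dagger\Theta^*_i$ has norm at most $\Gamma$. Note that $\Theta^*_i=\Theta^*_\ell M_{\ell i}$ and $\Gamma\ge1$.

The third condition always holds with $\Gamma=\kappa$. The algorithm is given $r,h,\mu_0,\Gamma,\sigma_{\min},\sigma_{\max}$ and $\sigma_v$.

Singh and Vaswani (2024a) consider *shared tasks*, $\Theta^*_\ell=\Theta^*$, for which $\Gamma=1$. Their assumption $\max_k\|\theta^*_k\|\le\mu\sqrt{r/q}\,\|\Theta^*\|$ implies ours with $\mu_0=\kappa\mu$.

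**Attacks.** Nodes communicate with an honest center in synchronous exchanges. The center has no data, and it treats a missing message as zero. Good nodes open their samples one batch at a time.

Byzantine nodes may collude. They know the true parameters, the algorithm, every opened batch, and every message, including the good nodes' messages in the current exchange. They do not see unopened batches. We call such attacks *causal*. They include the attacks described by Singh and Vaswani (2024a, Sec. 1.1), which use the nodes' outputs and the algorithm. The long version (2024b) also lets attackers see all the data. Proposition 4.1(c) shows that a result like ours is then impossible without an honest majority.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\operatorname{sym}A=(A+A^\top)/2$. A *basis matrix* has $r$ orthonormal columns. For a matrix $S$ with $r$ columns, $\mathrm{QR}(S)$ is a basis matrix whose span contains that of $S$. Let $P_U^\perp=I-UU^\top$. The distance $\mathrm{SD}_2(U,U')=\|P_U^\perp U'\|$ is a metric on subspaces, and its Frobenius version satisfies $\mathrm{SD}_F\le\sqrt r\,\mathrm{SD}_2$. The letters $c,C$ denote numerical constants.

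For a confidence parameter $s\ge1+\log q$, define
$$
N_r=\frac nh+\sqrt{(n+r+s)(r+s)},\qquad N_q=\frac nh+\sqrt{(n+q+s)(q+s)}.
$$

## 2. Multi-task Representation Learning and Few-Shot Learning at One Node

This section analyzes the computations of a single good node, so we drop the node index.

Call a random matrix $E$ *$a$-sub-Gaussian* if $\mathbb E e^{\langle M,E\rangle}\le e^{a^2\|M\|_F^2/2}$ for every $M$. We use the following standard bound throughout.

**Lemma 2.1.** *If $E$ is $a$-sub-Gaussian and $A,B$ are fixed, then with probability (w.p.) at least $1-e^{-s}$,*
$$
\|A^\top EB\|\le5a\|A\|\|B\|\sqrt{\operatorname{rank}A+\operatorname{rank}B+s}.
$$

*Proof.* Take $1/4$-nets of the unit spheres in the two column spaces, of sizes at most $9^{\operatorname{rank}A}$ and $9^{\operatorname{rank}B}$. The norm is at most $2\|A\|\|B\|\max x^\top Ey$, with the maximum taken over the nets (Vershynin, 2018, Sec. 4.4). Each $x^\top Ey$ exceeds $t$ w.p. at most $e^{-t^2/(2a^2)}$. Apply a union bound. ∎

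### 2.1. Minimization Step and Few-Shot Learning

**Lemma 2.2.** *Fix a basis matrix $U$ and a vector $\theta^*$. Let $(X,y)$ hold $m\ge12(r+s)$ samples of the task $\theta^*$, and let $b=(XU)^\dagger y$. Then w.p. at least $1-2e^{-s}$,*
$$
\|Ub-\theta^*\|^2\le\|P_U^\perp\theta^*\|^2+\frac{12(r+s)}m\left(\|P_U^\perp\theta^*\|^2+\sigma_v^2\right).
$$

*Proof.* We have $b-U^\top\theta^*=(XU)^\dagger w$, where $w=XP_U^\perp\theta^*+v$. The vector $w$ is independent of $XU$. Its entries are independent Gaussians of variance $\tau^2=\|P_U^\perp\theta^*\|^2+\sigma_v^2$.

By Gaussian concentration, each of the following fails w.p. at most $e^{-s}$:

- the projection of $w$ on the range of $XU$ has norm at most $\tau(\sqrt r+\sqrt{2s})$;
- the smallest singular value of $XU$ is at least $\sqrt m-\sqrt r-\sqrt{2s}$.

Now use $\sqrt r+\sqrt{2s}\le\sqrt{3(r+s)}\le\sqrt m/2$ and Pythagoras' theorem. ∎

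### 2.2. Gradient Step

Given $\Theta=[\theta_1,\dots,\theta_q]$ and a fresh batch $(X_k,y_k)_{k\le q}$ with $m$ samples per task, define $\widehat\Theta$ by its columns,
$$
\widehat\theta_k=\theta_k+\tfrac1mX_k^\top(y_k-X_k\theta_k). \tag{2}
$$
This estimate is unbiased for every $\Theta$, and its variance shrinks as $\Theta$ improves. That is why good nodes need not agree on an iterate.

**Lemma 2.3.** *Fix $\Theta$ with $\|\theta_k-\theta_k^*\|^2+\sigma_v^2\le d^2$ for all $k$, and let $m\ge8s$. There is a $d\sqrt{20/m}$-sub-Gaussian matrix $E$, determined by the batch, such that $\widehat\Theta=\Theta^*+E$ w.p. at least $1-qe^{-s}$.*

*Proof.* The columns are independent, so consider one of them. Put $\Delta=\theta^*-\theta$, $w=y-X\theta$ and $\tau^2=\|\Delta\|^2+\sigma_v^2$. We may assume $\tau>0$.

The Gaussian matrix $\tilde X=X-w\Delta^\top/\tau^2$ is uncorrelated with $w$, hence independent of it. Its rows have covariance $I-\Delta\Delta^\top/\tau^2\preceq I$. Therefore
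$$
\widehat\theta-\theta^*=(\chi-1)\Delta+\tau\sqrt{\chi/m}\;g, \tag{3}
$$
where $\chi=\|w\|^2/(m\tau^2)\sim\chi^2_m/m$. The vector $g=\tilde X^\top w/\|w\|$ is independent of $\chi$, and is centered Gaussian with covariance at most $I$.

Let $\tilde\chi=\chi$ if $\chi\le2$, and $\tilde\chi=\mathbb E[\chi\mid\chi>2]$ otherwise. Define the column $E_k$ by (3) with $\tilde\chi$ in place of $\chi$. The two differ w.p. at most $(2/e)^{m/2}\le e^{-s}$.

On $[2,\infty)$ the log-density of $\chi$ has derivative at most $-m/4$, so $\tilde\chi\le2+4/m\le3$. For $|t|\le m/4$, Jensen's inequality gives
$$
\mathbb Ee^{t(\tilde\chi-1)}\le\mathbb Ee^{t(\chi-1)}\le e^{2t^2/m}.
$$
For $|t|>m/4$, the left side is at most $e^{2|t|}\le e^{8t^2/m}$. Integrating first over $g$, we obtain $\mathbb Ee^{\langle z,E_k\rangle}\le\exp\big((8+\frac32)d^2\|z\|^2/m\big)$ for every $z$. ∎

### 2.3. Compression Step

A node will send $\widehat\Theta V$ for a $q\times r$ basis matrix $V$. Call $V$ a *$\beta$-compression* of $\Theta^*$ if
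$$
\|\Theta^*-\Theta^*VQ\|\le\beta\quad\text{for some }Q\text{ with }\|Q\|\le2 .
$$
When $q\ll n$, a node can find such a $V$ from far fewer samples than it would need to find $U^*$. From two independent estimates, it computes by the power method
$$
G=\operatorname{sym}\big(\widehat\Theta_1^\top\widehat\Theta_2\big),\qquad V=\mathrm{QR}\big(G^{\lceil5s\rceil}\Omega\big), \tag{4}
$$
where $\Omega$ is a fresh $q\times r$ standard Gaussian matrix.

**Lemma 2.4.** *Let $\widehat\Theta_j=\Theta^*+E_j$, where $E_1,E_2$ are independent and $a$-sub-Gaussian. Put $\beta=35a\sqrt{N_q}$. Then w.p. at least $1-6e^{-s}$, $V$ is a $\beta$-compression. If $\beta\le\sigma_{\min}/2$, it is a $0$-compression on the same event.*

*Proof.* Apply Lemma 2.1 four times, the last time conditionally on $E_1$. This gives
$$
\|U^{*\top}E_j\|\le5a\sqrt{2q+s}\quad(j=1,2),\qquad\|E_1\|\le5a\sqrt{n+q+s},
$$
$$
\|E_1^\top E_2\|\le5a\|E_1\|\sqrt{2q+s}.
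$$
For a unit vector $z$,
$$
z^\top Gz=\|\Theta^*z\|^2+\langle\Theta^*z,(E_1+E_2)z\rangle+\langle E_1z,E_2z\rangle .
$$
The middle term has magnitude at most $\frac12\|\Theta^*z\|^2+\frac12\|U^{*\top}(E_1+E_2)\|^2$. With $\lambda=150a^2N_q$, it follows that
$$
\tfrac12\Theta^{*\top}\Theta^*-\lambda I\preceq G\preceq\tfrac32\Theta^{*\top}\Theta^*+\lambda I. \tag{5}
$$
In particular, at most $r$ eigenvalues of $G$ exceed $\lambda$ in magnitude.

Put $j=\lceil5s\rceil$. In an eigenbasis, write $G^j=\operatorname{diag}(\Lambda_1,\Lambda_2)$, where $\Lambda_1$ is $r\times r$ and $\|\Lambda_2\|\le\lambda^j$. Split $\Omega$ into blocks $\Omega_1,\Omega_2$ accordingly.

Markov's inequality gives $\|\Omega_2\|\le qe^{s/2}$ w.p. at least $1-e^{-s}$. The norm of each row of $\Omega_1^{-1}$ is distributed as $1/|\mathcal N(0,1)|$, so $\|\Omega_1^{-1}\|\le r^{3/2}e^s$ w.p. at least $1-e^{-s}$.

A unit vector $z=(z_1,z_2)$ orthogonal to $V$ satisfies $\Omega_1^\top\Lambda_1z_1=-\Omega_2^\top\Lambda_2z_2$. By Jensen's inequality and $r\le q\le e^s$,
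$$
\|Gz\|^j\le\|G^jz\|\le(1+\|\Omega_1^{-1}\|\|\Omega_2\|)\lambda^j\le e^{5s}\lambda^j.
$$
Thus $\|Gz\|\le3\lambda$, and (5) gives $\|\Theta^*z\|^2\le8\lambda\le\beta^2$. This proves the first claim with $Q=V^\top$.

If $\beta\le\sigma_{\min}/2$, then $\|V^{*\top}P_V^\perp\|\le1/2$. So all singular values of $V^{*\top}V$ are at least $\sqrt3/2$. The choice $Q=(V^{*\top}V)^{-1}V^{*\top}$ gives $\Theta^*VQ=\Theta^*$. ∎

## 3. Resilient Federated Multi-Task and Few-Shot Learning

### 3.1. Resilient Aggregation: Subspace Hull

The proposals of good nodes are noisy bases of one subspace. After suitable changes of basis, their average is accurate. The center knows neither the good nodes nor these changes of basis, so it searches a convex set that contains all such averages.

The attackers can add only $L$ generators to this set, and they must choose them before the checks exist. The checks therefore measure the error accurately over the whole set.

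> **Algorithm 1: Subspace Hull, run by the center for node $i$**
>
> **Input:** basis matrix $U_i$, error level $\delta$, proposals $W_1,\dots,W_L$, and checks $W_i',W_i''$. All matrices are $n\times r$.
>
> 1. Set $P=P^\perp_{U_i}$ and $a=c_0\delta/(\Gamma^2\sqrt{N_r})$, where $c_0=10^{-5}$. Set $R=\Gamma\delta+5a\sqrt{n+r+s}$.
> 2. If $\|PW_i'\|>R$ or $\|PW_i''\|>R$, return $U_i$.
> 3. Let $\mathcal S=\{\ell:\|PW_\ell\|\le R\}$ and
> $$\mathcal K=\Big\{\sum_{\ell\in\mathcal S}PW_\ell C_\ell\ :\ C_\ell\in\mathbb R^{r\times r},\ \sum_{\ell\in\mathcal S}\|C_\ell\|\le2\Gamma\Big\}.$$
> 4. Find $\widehat Z\in\mathcal K$ that minimizes, to additive accuracy $\delta^2/100$,
> $$F(Z)=\lambda_{\max}\Big(\operatorname{sym}\big[(Z-PW_i')^\top(Z-PW_i'')\big]\Big).$$
> 5. Return $U_i^+=\mathrm{QR}(U_iU_i^\top W_i'+\widehat Z)$.

Step 4 is a semidefinite program. Indeed, put $H=P(W_i'+W_i'')/2$ and $D=P(W_i'-W_i'')/2$. Then $F(Z)\le t$ is equivalent to $(Z-H)^\top(Z-H)\preceq tI+D^\top D$, which a Schur complement turns into a linear matrix inequality.

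**Lemma 3.1 (Subspace Hull).** *Fix $\delta>0$ and let $a$ be as in Algorithm 1. For each $\ell\in\mathcal J$, fix a basis matrix $U_\ell$ with $\|P^\perp_{U_\ell}\Theta^*_\ell\|\le\delta$ and a $\delta/(20\Gamma)$-compression $V_\ell$ of $\Theta^*_\ell$. Suppose that good nodes send*
$$
W_\ell=\Theta^*_\ell V_\ell+\Xi_\ell,\qquad W_\ell'=\Theta^*_\ell V_\ell+\Xi_\ell',\qquad W_\ell''=\Theta^*_\ell V_\ell+\Xi_\ell'',
$$
*where all the noise matrices are independent and $a$-sub-Gaussian. Suppose also that $(\Xi_\ell',\Xi_\ell'')_{\ell\in\mathcal J}$ is independent of $(W_1,\dots,W_L)$. Then w.p. at least $1-10L^2e^{-s}$,*
$$
\|P^\perp_{U_i^+}\Theta^*_i\|\le\delta/2\quad\text{for every }i\in\mathcal J.
$$

*Proof.* Every probabilistic bound below is an application of Lemma 2.1. Over all good $i$ there are at most $2L^2+8L$ applications, which gives the stated probability. Fix $i\in\mathcal J$ and put $A=P\Theta_i^*V_i$, so that $\|A\|\le\delta$.

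*Good messages pass the thresholds.* Every noise matrix has norm at most $5a\sqrt{n+r+s}$. For $\ell\in\mathcal J$, we also have $\|P\Theta_\ell^*\|=\|P\Theta_i^*M_{i\ell}\|\le\Gamma\delta$. Hence $\mathcal J\subseteq\mathcal S$, and the algorithm does not stop at step 2.

*The hull contains an accurate point.* Let $Q_\ell$ be the matrix in the definition of the compression $V_\ell$. For $\ell\in\mathcal J$, set $C_\ell=Q_\ell M_{\ell i}V_i/|\mathcal J|$. Since $\|C_\ell\|\le2\Gamma/|\mathcal J|$, the matrix $\bar Z=\sum_{\ell\in\mathcal J}PW_\ell C_\ell$ lies in $\mathcal K$. Moreover,
$$
\bar Z-A=\frac1{|\mathcal J|}\sum_{\ell\in\mathcal J}P(\Theta^*_\ell V_\ell Q_\ell-\Theta_\ell^*)M_{\ell i}V_i+P\sum_{\ell\in\mathcal J}\Xi_\ell C_\ell .
$$
The first term has norm at most $\delta/20$. The $C_\ell$ are deterministic, so $\sum_\ell\Xi_\ell C_\ell$ is $2\Gamma a/\sqrt h$-sub-Gaussian. Its norm is at most
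$$
10\Gamma a\sqrt{(n+r+s)/h}\le10\Gamma a\sqrt{N_r}\le\delta/20.
$$
Hence
$$
\|\bar Z-A\|\le\delta/10. \tag{6}
$$

*The objective is accurate on the whole hull.* Condition on all $L$ proposals. This fixes $\mathcal S$ and $\mathcal K$ and leaves the law of the checks unchanged. Put $\eta=5a\sqrt{2r+s}$. For both $\Xi\in\{\Xi_i',\Xi_i''\}$ and all $\ell\in\mathcal S$,
$$
\|(PW_\ell)^\top\Xi\|\le\eta R,\qquad\|A^\top\Xi\|\le\eta\delta .
$$
By the triangle inequality, $\|(Z-A)^\top\Xi\|\le\eta(2\Gamma R+\delta)$ for all $Z\in\mathcal K$ simultaneously. Conditioning also on $\Xi_i'$ gives $\|(P\Xi_i')^\top\Xi_i''\|\le\eta\|\Xi_i'\|\le\eta R$.

Since $P(Z-A)=Z-A$, we can expand
$$
(Z-PW_i')^\top(Z-PW_i'')=(Z-A)^\top(Z-A)-(Z-A)^\top\Xi_i''-\Xi_i'^\top(Z-A)+\Xi_i'^\top P\Xi_i''.
$$
Weyl's inequality now shows that, for all $Z\in\mathcal K$,
$$
\begin{aligned}
\big|F(Z)-\|Z-A\|^2\big|&\le7\Gamma R\eta\\
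&=35\Gamma^2\delta a\sqrt{2r+s}+175\Gamma a^2\sqrt{(n+r+s)(2r+s)}\\
&\le(50c_0+250c_0^2)\delta^2\le\delta^2/200 .
\end{aligned} \tag{7}
$$

*The error halves.* By (6), (7) and the accuracy of step 4, $\|\widehat Z-A\|^2\le3\delta^2/100$. Let $S=U_iU_i^\top W_i'+\widehat Z$. Then
$$
S-\Theta_i^*V_i=U_iU_i^\top\Xi_i'+(\widehat Z-A).
$$
The two terms have orthogonal column spaces, and $\|U_i^\top\Xi_i'\|\le\eta\le\delta/10$. So $\|S-\Theta_i^*V_i\|\le\delta/5$. Finally, $P^\perp_{U_i^+}S=0$ gives
$$
\|P^\perp_{U_i^+}\Theta_i^*\|\le\|\Theta_i^*-SQ_i\|\le\frac\delta{20}+\frac{2\delta}5<\frac\delta2. \qquad∎
$$

### 3.2. Resilient Federated Iterations

For $0<\epsilon\le1/2$, set
$$
T_0=\lceil\log_2\kappa\rceil,\qquad T=T_0+\lceil\log_2(1/\epsilon)\rceil,\qquad\delta_t=2^{-t}\sigma_{\max}.
$$
Let $N^{(t)}=N_q$ for $t\le T_0$, and $N^{(t)}=N_r$ afterwards. Every batch opened in iteration $t$ has
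$$
m_t=\Big\lceil12(r+s)+40c_0^{-2}\,\Gamma^4N^{(t)}\big(\nu+\sigma_v^2/\delta_t^2\big)\Big\rceil \tag{8}
$$
samples per task.

> **Algorithm 2: Complete algorithm**
>
> Start each $U_\ell$ at an arbitrary fixed basis matrix. For $t=0,\dots,T-1$:
>
> 1. **Nodes.** Open a batch and set $\theta_{\ell k}=U_\ell(X_kU_\ell)^\dagger y_k$ for all $k$. Every estimate (2) in this iteration starts from these vectors.
> 2. **Nodes.** If $t\le T_0$, open two batches and compute $V_\ell$ by (2) and (4). Otherwise keep $V_\ell$.
> 3. **Nodes.** Open a batch, form (2), and send the proposal $W_\ell=\widehat\Theta V_\ell$.
> 4. **Nodes.** After the center has stopped accepting proposals, open two more batches. Form and send $W_\ell'$ and $W_\ell''$ in the same way.
> 5. **Center.** For every $i$, update $U_i$ by Algorithm 1 with $\delta=\delta_t$, and send it to node $i$.
>
> At the end, each node repeats step 1 with $\lceil12(r+s)\rceil$ fresh samples per task.

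**Theorem 3.2 (Complete guarantee).** *Assume the model of Sec. 1.3, with any $1\le h\le L$. Let $0<\epsilon\le1/2$, $0<p<1$, and $s=\log(15TL(L+q)/p)$. Suppose that*
$$
\tilde m\ \ge\ C(r+s)T+C\Gamma^4\left[\frac{\mu_0^2r}{q}\Big(N_q\log(2\kappa)+N_r\log\frac1\epsilon\Big)+\frac{\sigma_v^2}{\sigma_{\min}^2}\Big(N_q+\frac{N_r}{\epsilon^2}\Big)\right]. \tag{9}
$$
*Then, under every causal attack, w.p. at least $1-p$, Algorithm 2 gives*
$$
\mathrm{SD}_2(U_i,U^*)\le\epsilon\quad\text{for every good node }i.
$$
*If $\sigma_v=0$, it also gives $\|\theta_{ik}-\theta^*_{ik}\|\le\sqrt2\,\epsilon\|\theta^*_{ik}\|$ for all good $i$ and all $k$.*

*A good node communicates $O(nrT)$ numbers and performs $O(\tilde mnqr)$ operations. The center performs $O(nL^2r^2)+\operatorname{poly}(L,r,\log(n\Gamma))$ operations per iteration.*

*Proof.* We show by induction that two statements hold for every good $\ell$ at the start of iteration $t$:

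- $\|P^\perp_{U_\ell}\Theta^*_\ell\|\le\delta_t$;
- if $t>T_0$, then $V_\ell$ is a $0$-compression of $\Theta_\ell^*$.

Both hold at $t=0$. Condition on a history for which they hold at $t$. By causality, the unopened batches are independent of this history.

*Step 1.* Since $\theta^*_{\ell k}=\Theta^*_\ell V_\ell^*V_\ell^{*\top}e_k$, incoherence gives $\|P^\perp_{U_\ell}\theta^*_{\ell k}\|^2\le\nu\delta_t^2$. By Lemma 2.2, except w.p. $2Lqe^{-s}$,
$$
\|\theta_{\ell k}-\theta^*_{\ell k}\|^2+\sigma_v^2\le2(\nu\delta_t^2+\sigma_v^2)\quad\text{for all good }\ell\text{ and all }k.
$$
Condition on step 1 batches for which this holds. Lemma 2.3 attaches a matrix $E$ to each remaining batch of a good node in this iteration. These matrices are independent. By (8), they are $a_t$-sub-Gaussian with
$$
a_t=\frac{c_0\delta_t}{\Gamma^2\sqrt{N^{(t)}}}.
$$
Except w.p. $5Lqe^{-s}$, every estimate (2) equals the corresponding $\Theta_\ell^*+E$. We may therefore apply the next two lemmas with $\Theta^*_\ell+E$ in place of these estimates, leaving the Byzantine messages as they are.

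*Step 2.* Suppose $t\le T_0$. Except w.p. $6Le^{-s}$, Lemma 2.4 makes every good $V_\ell$ a $\beta$-compression with $\beta=35c_0\delta_t/\Gamma^2\le\delta_t/(20\Gamma)$. At $t=T_0$ we have $\delta_t\le\sigma_{\min}$, so $V_\ell$ is a $0$-compression. It is never changed afterwards. Condition on the data and randomness used in this step.

*Steps 3–5.* The noise matrices $EV_\ell$ are independent and $a_t$-sub-Gaussian. Since $N^{(t)}\ge N_r$, the value $a_t$ is at most the value $a$ in Algorithm 1. All proposals are fixed before the check batches are opened, so they are independent of those batches. Lemma 3.1 therefore completes the induction step, except w.p. $10L^2e^{-s}$.

*Accuracy.* Each iteration fails w.p. at most $13L(L+q)e^{-s}$. If none fails, then
$$
\sigma_{\min}\,\mathrm{SD}_2(U_i,U^*)\le\|P^\perp_{U_i}\Theta_i^*\|\le\delta_T\le\epsilon\sigma_{\min}.
$$
Lemma 2.2 gives the bound on $\theta_{ik}$, except w.p. $2Lqe^{-s}$. The total failure probability is at most $p$.

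*Samples.* At most $6\sum_{t<T}m_t+\lceil12(r+s)\rceil$ samples per task are used. The terms $\delta_t^{-2}$ form geometric series, with $\delta_{T_0}>\sigma_{\min}/2$ and $\delta_T>\epsilon\sigma_{\min}/4$. Summing (8) shows that (9) suffices.

*Costs.* An iteration exchanges four $n\times r$ matrices with each node. Least squares and the estimates (2) cost $O(m_tnqr)$. The power method costs $O(snqr)$, because $G$ need not be formed.

The center can express its $4Lr$ input columns in one orthonormal basis using $O(nL^2r^2)$ operations. It is then left with $L$ convex programs of size polynomial in $Lr$. Their variables range over a norm ball of radius $2\Gamma$, and their data have norm at most $R\le(\Gamma+\sqrt{n+1})\delta_t$. The ellipsoid method solves them within the stated cost. ∎

Without an honest majority, the center cannot in general tell which estimate is right, since the attackers can simulate a different instance. It can still produce a short list.

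**Corollary 3.3 (Few-shot learning and the center's output).** *On the event of Theorem 3.2, the following hold.*

*(a) Suppose that a good node $i$ receives $m_{new}\ge12(r+s)$ fresh samples of a task $\theta^*_{new}\in\operatorname{span}(U^*)$. Then w.p. at least $1-2e^{-s}$, least squares on $U_i$ has excess risk*
$$
\|U_ib_{new}-\theta^*_{new}\|^2\le2\epsilon^2\|\theta_{new}^*\|^2+\frac{12\sigma_v^2(r+s)}{m_{new}}.
$$

*(b) The center can list at most $L/h$ subspaces, one of which is within $5\epsilon$ of $U^*$. For $h>L/2$ the list has one member.*

*Proof.* Part (a) follows from Lemma 2.2. For (b), call $i$ popular if at least $h$ of the estimates lie within $2\epsilon$ of $U_i$. Every good index is popular. Choose a maximal set of popular indices whose estimates are more than $4\epsilon$ apart. Their $2\epsilon$-balls are disjoint, so there are at most $L/h$ of them. By maximality, one is within $4\epsilon$ of a good estimate. ∎

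### 3.3. Subspace Hull of Means

When attackers are few, the mini-batching used by Singh and Vaswani (2024a) reduces our bound further.

**Corollary 3.4.** *In the setting of Theorem 3.2, suppose that tasks are shared, $\tilde L$ divides $L$, and fewer than $\tilde L/2$ nodes are Byzantine. Require (9) with $\Gamma=1$, $h=\tilde L/2$, and the square bracket multiplied by $\tilde L/L$. Then w.p. at least $1-p$, the center obtains one $U$ with $\mathrm{SD}_2(U,U^*)\le5\epsilon$. Each node communicates $O\big((n+q)rs\log(2\kappa)+nr\log(1/\epsilon)\big)$ numbers.*

*Proof.* Form $\tilde L$ groups of $\rho=L/\tilde L$ nodes, and treat each group as one node with a common $U$ and $V$. More than half of the groups contain only good nodes. Each member performs its own least squares and its own steps (2). The group's estimate is the average of its members' estimates.

Averaging divides the sub-Gaussian parameter by $\sqrt\rho$. So the second term of (8) may be divided by $\rho$ without changing $a_t$.

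The center obtains a group's proposal and checks by averaging its members' messages. It computes (4) by $O(s)$ multiplications with the averaged estimates and their transposes, each costing $O((n+q)r)$ numbers per member. These exchanges use only opened batches and occur only for $t\le T_0$. The proof of Theorem 3.2 now applies, and Corollary 3.3(b) selects $U$. ∎

**Comparison with the earlier guarantee.** Table 1 summarizes the bounds. To compare them in $\mathrm{SD}_F$, replace our $\epsilon$ by $\epsilon/(5\sqrt r)$. Since we may take $\mu_0\le\kappa\mu$, the sample bound in the last row is then at most a constant times that in the first, for every $\tilde L$. For $q\le n$ it is smaller by a factor of at least $r\min(\tilde L,\sqrt{n/q})$, up to logarithms. The cost at our center is linear rather than quadratic in $n$, but it grows faster in $L$ and $r$.

| Method | Byzantine nodes | Samples per node, $\tilde mq$ | Iterations |
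|---|---|---|---|
| Singh & Vaswani (2024a) | $<0.4\tilde L$ | $\kappa^4\mu^2r^2\frac{\tilde L}L(n+q)\log\frac1\epsilon$ | $\kappa^2\log\frac1\epsilon$ |
| Theorem 3.2 | $L-h$, any $h\ge1$ | $\mu_0^2r\big(\frac nh+\sqrt{nq}+q\big)\log\frac\kappa\epsilon$ | $\log\frac\kappa\epsilon$ |
| Corollary 3.4 | $<0.5\tilde L$ | $\mu_0^2r\big(\frac nL+\frac{\tilde L}L(\sqrt{nq}+q)\big)\log\frac\kappa\epsilon$ | $\log\frac\kappa\epsilon$ |

*Table 1: Shared noiseless tasks with $q\ge s$. Constants and power method iterations are omitted. The first row also needs the second condition of (1). The other rows also need $\tilde m\gtrsim(r+s)\log(\kappa/\epsilon)$.*

## 4. Limits of Resilient Federated Learning

### 4.1. Sample Complexity and the Attack Model

Parts (a) and (b) below are standard counting and Fano arguments, included for completeness. Part (c) explains why we assume causal attacks.

**Proposition 4.1.** *Let $r$ divide $q$, $n\ge\max(2r,C)$, and $\epsilon\le1/100$. Consider shared tasks with $\kappa=\mu_0=1$ and given $\sigma_{\min},\sigma_v$. Suppose that a protocol gives each good node an $\epsilon$-accurate subspace w.p. at least $2/3$, for every such instance, every good set of size $h$, and every causal attack. Then:*

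*(a) $h\tilde mq\ge nr/4$.*

*(b) $h\tilde m\ge cn\sigma_v^2/(\epsilon\sigma_{\min})^2$.*

*(c) If $L\ge2h-1$ and the guarantee also holds against attackers who can read unopened samples, then $\tilde mq\ge nr/4$.*

*Proof.* Let $\mathcal E=\operatorname{span}(e_r,\dots,e_n)$. For a unit vector $u\in\mathcal E$, let $\Theta(u)$ have $q/r$ copies of each of $e_1,\dots,e_{r-1},u$ as its columns, all scaled by $\sigma_{\min}\sqrt{r/q}$. The subspaces for $u$ and $u'$ are at distance $\sqrt{1-\langle u,u'\rangle^2}$.

Draw $u$ uniformly. Suppose that a set of nodes holds fewer than $n/4$ samples of the tasks involving $u$. Let $\Pi$ project onto the span of the $\mathcal E$-components of those samples' features. Put
$$
u'=\Pi u+\|u-\Pi u\|\,w,
$$
where $w$ is a uniform unit vector in $\mathcal E\cap\ker\Pi$. Given the features, $(u,u')$ is exchangeable. The two vectors also produce the same labels at these nodes.

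Since $\operatorname{rank}\Pi\le\frac12\dim\mathcal E$, concentration on the sphere gives $\|\Pi u\|^2\le0.6$ and $|\langle u,w\rangle|\le0.1$, except w.p. $Ce^{-cn}$. On this event the two subspaces are at distance at least $0.7$. For any output, the probabilities of being $\epsilon$-accurate for $u$ and for $u'$ therefore sum to less than $4/3$.

If (a) fails, apply this to the set of all good nodes, with silent attackers. The same execution is valid for $u$ and for $u'$, which is a contradiction.

If (c) fails, apply it to node 1 alone. Let nodes $2,\dots,h$ run the protocol on data from $\Theta(u)$, and nodes $h+1,\dots,2h-1$ on data from $\Theta(u')$. The others stay silent. This is a valid execution for $u$ with good set $\{1,\dots,h\}$, because attackers who know node 1's features can sample $u'$. By exchangeability, it is also valid for $u'$ with good set $\{1,h+1,\dots,2h-1\}$. Node 1's output gives the same contradiction.

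For (b), take $u=\sqrt{1-36\epsilon^2}\,e_r+6\epsilon w$. Here $w$ ranges over a $1/2$-separated set of $e^{cn}$ unit vectors in $\operatorname{span}(e_{r+1},\dots,e_n)$. Distinct choices satisfy $3\epsilon\le\|u-u'\|\le12\epsilon$, so their subspaces are more than $2\epsilon$ apart. The KL divergence between the laws of all the good data is
$$
\frac{h\tilde m\sigma_{\min}^2\|u-u'\|^2}{2\sigma_v^2}\le\frac{72h\tilde m\sigma_{\min}^2\epsilon^2}{\sigma_v^2}.
$$
Fano's inequality proves the claim. ∎

For bounded $\mu_0,\Gamma$ and $h\le\sqrt{n/q}$, the bound (9) thus matches (a) and (b) up to logarithmic factors. Its $1/\epsilon^2$ term matches (b) up to a constant whenever $\Gamma$ is bounded and $h^2(r+s)\le n$. The proofs of (a) and (b) remain valid when the good set is known.

### 4.2. The Square-Root Term

The term $\sqrt{nq}$ in Table 1 does not decrease with $h$. We give evidence that efficient algorithms cannot avoid it, using the low-degree method (Kunisky, Wein, & Bandeira, 2019).

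Let $r=1$ and $L=1+h(h-1)$; any additional nodes can be left silent. Each node has $m$ samples per task. Define two laws for the data of all the nodes.

- Under $\mathbb Q$, every label is $\mathcal N(0,1+\sigma_v^2)$ and independent of the features.
- Under $\mathbb P$, draw a uniform unit vector $u$ and independent uniform signs $\zeta_k$, and set $\theta_k^*=\zeta_ku$. Node 1 is good. The other nodes form $h-1$ blocks of size $h$, and one uniformly chosen node in each block is good. Good nodes have data from the model. The rest have data as under $\mathbb Q$.

Here $\kappa=\mu_0=\Gamma=1$ and $\sigma_{\min}^2=q$. For $\sigma_v\le1$, $q\le n$ and $\epsilon=1/2$, Theorem 3.2 needs $n/(hq)+\sqrt{n/q}$ samples per task, up to logarithmic factors.

For $\sigma_v\le1$, any efficient protocol with this accuracy yields an efficient test between the two laws. Hold out a large constant number of samples of one task at node 1. Run the protocol with every node using its remaining data, and let $\widehat u$ be node 1's output. The held-out average of $y\,x^\top\widehat u$ has mean zero under $\mathbb Q$. When the protocol succeeds under $\mathbb P$, its mean has magnitude at least $\sqrt3/2$. Its variance is a small constant in both cases.

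**Theorem 4.2.** *For any $h\ge1$ and $\sigma_v\ge0$, suppose that $\gamma:=D^3m^2q/n\le1$. Then every polynomial $g$ of degree at most $D$ in the data of all the nodes satisfies*
$$
|\mathbb E_{\mathbb P}g-\mathbb E_{\mathbb Q}g|\le\sqrt{3\gamma\operatorname{Var}_{\mathbb Q}g}.
$$

*Proof.* Multiply the labels by $\varrho=(1+\sigma_v^2)^{-1/2}$. Products of normalized Hermite polynomials then form an orthonormal basis under $\mathbb Q$. By Cauchy–Schwarz, it suffices to show that $\sum_\phi(\mathbb E_{\mathbb P}\phi)^2\le3\gamma$, where $\phi$ ranges over the nonconstant basis elements of degree at most $D$.

For one good sample of a unit vector $\theta$, the Hermite generating function gives
$$
\mathbb E[\psi_j(y)\psi_\alpha(x)]=\mathbf 1_{\{|\alpha|=j\}}\sqrt{j!/\alpha!}\,(\varrho\theta)^\alpha .
$$
Multiplying these values for $\theta$ and $\theta'$ and summing over $\alpha$ gives $(\varrho^2\langle\theta,\theta'\rangle)^j$. For a sample at a bad node, every nonconstant basis element has mean zero.

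Take two independent copies of the hidden variables. Let $J$ be the number of nodes that are good in both, and put $\omega=\varrho^2\langle u,u'\rangle$. Odd degrees contribute nothing to the sum. Degree $2j$ contributes the expected coefficient of $z^j$ in
$$
\prod_{k=1}^q(1-\zeta_k\zeta_k'\omega z)^{-mJ}.
$$
Averaging over the signs removes the odd powers of $z$ from each factor. Since $\binom{M+i-1}{i}\le M^i$, the average is bounded coefficientwise by $(1-m^2J^2\omega^2z^2)^{-q}$. Its $z^{2t}$ coefficient is therefore at most $(qm^2J^2\omega^2)^t$.

We have $\mathbb E\omega^{2t}\le(2t/n)^t$. The variable $J-1\sim\mathrm{Bin}(h-1,1/h)$ is independent of $\omega$, and $\mathbb Ee^J\le e^e<16$. Hence $\mathbb EJ^{2t}\le16(2t)^{2t}$. Altogether,
$$
\sum_\phi(\mathbb E_{\mathbb P}\phi)^2\le16\sum_{1\le t\le D/4}\Big(\frac{8t^3m^2q}n\Big)^t\le16\sum_{t\ge1}(\gamma/8)^t\le3\gamma. \qquad∎
$$

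If $m\le n^{-b}\sqrt{n/q}$ for a fixed $b>0$, polynomials of degree $n^{b/2}$ thus have vanishing advantage, however many good nodes there are. This is evidence of hardness, not a lower bound against all efficient algorithms. Low-degree predictions are known to fail for some problems (Jia & Vijayaraghavan, 2026).

## 5. Conclusions and Future Work

For Gaussian features and causal attacks, federated learning of a linear representation does not need an honest majority. With bounded $\mu_0$ and $\Gamma$, and up to $\sqrt{n/q}$ good nodes, Subspace Hull attains the attack-free sample complexity up to logarithmic factors. It needs only $n\times r$ messages, whatever the number of attackers.

Several questions remain open. The low-degree bound covers rank one, so the right dependence of the square-root term on $r$ is not settled. Our analysis needs fresh samples in every iteration, and it needs each good node's tasks to span the whole subspace. We have not optimized the constants or run experiments.
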